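# Realizing Differential LPV Designs without Measuring the Scheduling Variable: Tracking Gain Bounds of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Parameter-Varying (LPV) synthesis for the differential form of a discrete-time nonlinear plant makes output-feedback design convex. However, the path-integral realization of the resulting controller is scheduled on the plant state, so it generally needs more than the measured output. We remove this requirement and determine the worst-case cost of doing so. Suppose that a globally valid differential design has gain $\gamma$ and contraction factor $\lambda<1$, and let $\tau=1/(1-\lambda^2)$. For additive control inputs, linear measurements and constant quadratic storage, an explicit controller of plant order tracks any known target trajectory with $\ell_2$-gain $\sqrt{1+\tau}\,\gamma$. For general $\mathcal C_1$ plants with an affine embedding, and any squared norm as storage, a moving-horizon controller achieves $7\tau\gamma$. In the worst case over plants, both factors are optimal up to absolute constants among all deterministic causal controllers. In the first setting there is no loss if the unmeasured nonlinearity is matched with the control input.

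## I. Introduction

Tracking and disturbance rejection for nonlinear systems require guarantees that are not tied to one equilibrium. Such guarantees can be obtained by embedding the differential form of the plant in a *Linear Parameter-Varying* (LPV) model, designing an LPV controller, and realizing it as a nonlinear controller. Koelewijn, Tóth and Weiland [1] develop this method for *Discrete-Time* (DT) systems, following the continuous-time work [2]. Their main result [1, Thm. 11] transfers the LPV gain bound $\gamma$ to the nonlinear loop. It assumes additive inputs, linear measurements and constant quadratic storage. Moreover, the controller evaluates the scheduling map between the target and the *true state*, so every state that enters a nonlinearity must be measured exactly. The later work [3] allows state-dependent storage, but concerns analysis.

When the parameter-dependent signals are measured, de Hillerin, Scorletti and Fromion [4] obtain controllers with incremental closed-loop properties from *Linear Matrix Inequalities* (LMIs). When they are not, observer-based designs are available. Manchester and Slotine [5] prove a separation principle for contraction metrics, and Zakwan et al. [6] prove one for a class of DT models. Both concern exponential stability. Robust output-feedback predictive control [7] and funnel synthesis [8] also treat disturbances. To our knowledge, it has remained unknown how much of the *scheduled* performance level $\gamma$ can be guaranteed from the measured output alone.

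Our main contribution is to answer this question up to absolute constants. Assume that the embedding is global, let $\lambda$ be the contraction factor of the differential design, and put $\tau=1/(1-\lambda^2)$. We prove the following bounds on the gain relative to a known target, without any scheduling measurement.

| Plant | Storage | Achieved gain | Worst-case lower bound |
|---|---|---|---|
| Additive input, linear measurement | Constant quadratic | $\sqrt{1+\tau}\,\gamma$ | $c\sqrt\tau\,\gamma$ |
| General $\mathcal C_1$, affine embedding | Any squared norm | $7\tau\gamma$ | $c\,\tau\gamma$ |

The first row needs only the LMI of [1]. The second also removes the plant structure and the quadratic storage. The lower bounds have an absolute constant $c>0$, hold for $\tau\ge12$ and all deterministic causal controllers, and use plants of order $O(\log\tau)$.

In the first setting we also give a condition under which nothing is lost. With the measurements that [1] requires, we obtain gain $\gamma$ between any two closed-loop trajectories, without a target. This last statement is a DT counterpart of [4].

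Section II defines the problem, and Section III constructs the controllers. Section IV gives the examples that prove the lower bounds. Section V concludes.

### A. Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and the $\ell_2$ norm is $\|\cdot\|_2$. For $X\succ0$, we write $\langle a,b\rangle_X=a^\top Xb$ and $|a|_X^2=\langle a,a\rangle_X$. Vectors are stacked by $\operatorname{col}$, the pseudoinverse is $\dagger$, and a superscript $+$ denotes the next time instant.

## II. Problem Definition

Consider the generalized plant
$$
\operatorname{col}(x_{k+1},z_k)=F(x_k,w_k,u_k),\qquad y_k=g(x_k,w_k),\tag{1}
$$
with state $x_k\in\mathbb R^{n_x}$, disturbance $w_k$, control input $u_k$, performance output $z_k$ and measurement $y_k$. Throughout, $F$ and $g$ are $\mathcal C_1$ on the whole space. Write $\xi=\operatorname{col}(x,w)$. The plant is *additive* if
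$$
F(\xi,u)=G(\xi)+Bu,\qquad g(\xi)=C\xi.\tag{2}
$$
The plants of [1] are additive, with $w$ also entering through a constant matrix.

A *target* is a solution $(x^*,w^*,u^*,z^*,y^*)$ of (1). An *output-feedback controller* is a sequence of maps $u_k=\mathcal K_k(y_0,\dots,y_k)$. These maps may depend on the plant model and, as in [1], on the target. They receive no other information about $x$ or $w$.

**Definition 1 (Tracking gain).** A controller achieves tracking gain $\bar\gamma$ for a target if there are $c\ge0$ and $\sigma\in(0,1)$ such that, for all $x_0$ and $w$,
$$
\|z-z^*\|_2\le\bar\gamma\|w-w^*\|_2+c|x_0-x_0^*|,\tag{3}
$$
$$
|x_k-x_k^*|\le c\sigma^k|x_0-x_0^*|+c\sum_{j<k}\sigma^{k-j}|w_j-w_j^*|.\tag{4}
$$

Requiring (3) for every target corresponds to the universal gain of [9].

**Definition 2 (Incremental gain).** A closed loop with state $\chi$ has incremental gain at most $\bar\gamma$ if, for some $c\ge0$, any two of its solutions satisfy
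$$
\|z-z'\|_2\le\bar\gamma\|w-w'\|_2+c|\chi_0-\chi_0'|.
$$

**Remark 3.** The bound in [1, Thm. 11] is stated for arbitrary pairs of solutions. Averaging along the segment from the target gives it only when one solution is the target, and Section IV-A shows that it can fail otherwise. The guarantee of [1] to compare with is therefore tracking gain $\gamma$.

Our problem is to turn a differential LPV design into an output-feedback controller with the smallest tracking gain that the design can guarantee.

## III. Controller Synthesis Method

### A. Overview

The procedure has three steps.

1. Embed the differential form of the plant in an LPV model.
2. Find an LPV controller and a storage function that certify a gain $\gamma$ and a contraction factor $\lambda$.
3. Use the storage function to select an estimate of $(x_k,w_k)$ that agrees exactly with $y_k$, and control this estimate.

The first two steps follow [1]. The third replaces the path integral through the unknown state.

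### B. LPV embedding of the generalized plant

**Definition 4 (LPV embedding).** An embedding of (1) is a model
$$
\operatorname{col}(\delta x^+,\delta z,\delta y)=J(\rho)\operatorname{col}(\delta x,\delta w,\delta u),\qquad\rho\in\mathcal P,\tag{5}
$$
with $\mathcal P$ compact, $J$ continuous and no feedthrough from $\delta u$ to $\delta y$. We require a continuous map $\psi$ into $\mathcal P$ such that the Jacobian of $\operatorname{col}(F,g)$ equals $J(\psi(x,w,u))$ everywhere. The embedding is *affine* if $\mathcal P$ is convex and $J$ is affine. For additive plants we take
$$
J(\rho)=\begin{bmatrix}\Gamma(\rho)&B\\C&0\end{bmatrix}.
$$

Given a target, we use *deviation coordinates*. That is, we replace $F$ by $F(\xi_k^*+\xi,u_k^*+u)-F(\xi_k^*,u_k^*)$, and similarly for $g$ and $G$. The new maps vanish at zero and have the same embedding, with $\psi$ shifted. Their known dependence on $k$ is suppressed.

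### C. Differential controller synthesis

A differential controller has the form
$$
\operatorname{col}(\delta x_c^+,\delta u)=K(\rho)\operatorname{col}(\delta x_c,\delta y),\tag{6}
$$
with $K$ continuous and any finite order.

**Definition 5 (Certificate).** Let $\gamma>0$ and $0<\lambda<1$. A $(\gamma,\lambda)$-certificate consists of a controller (6) and the square $V$ of a norm of $\delta\chi=\operatorname{col}(\delta x,\delta x_c)$, such that (5)–(6) satisfy
$$
V(\delta\chi^+)+|\delta z|^2<\lambda^2V(\delta\chi)+\gamma^2|\delta w|^2\tag{7}
$$
for all $\rho\in\mathcal P$ and $(\delta\chi,\delta w)\ne0$. It is *quadratic* if $V=|\cdot|_P^2$ for a constant $P\succ0$. We always write $\tau=1/(1-\lambda^2)$.

The LMI of [1, Lemma 8] gives (7) with quadratic $V$ and $\lambda=1$, and hence, by compactness, with some $\lambda<1$. A continuous storage matrix $P(\rho)\succ0$ that is valid for arbitrary parameter variation gives a certificate with $V=\max_\rho|\cdot|^2_{P(\rho)}$.

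For $X\succ0$, put $X_{\rm o}=\operatorname{diag}(X,I)$ and $X_{\rm i}=\operatorname{diag}(\lambda^2X,\gamma^2I)$, and likewise for $Y$. The next lemma is the classical elimination of the controller [10], in the form that we need.

**Lemma 6 (Synthesis conditions).** An additive plant has a quadratic $(\gamma,\lambda)$-certificate if and only if there are $Y\succ X\succ0$ such that, for all $\rho\in\mathcal P$,
$$
\min_u|\Gamma(\rho)\xi+Bu|_{X_{\rm o}}<|\xi|_{X_{\rm i}}\quad\text{for }\xi\ne0,\tag{8}
$$
$$
|\Gamma(\rho)e|_{Y_{\rm o}}<|e|_{Y_{\rm i}}\quad\text{for }0\ne e\in\ker C.\tag{9}
$$

*Proof.* Given a certificate, define $|x|_X^2=\min_{x_c}V(x,x_c)$ and $|x|_Y^2=V(x,0)$, so that $Y\succeq X\succ0$. Taking the minimizing $\delta x_c$ in (7) gives (8). If $\delta x_c=0$ and $\delta y=0$, then $\delta x_c^+=0$ and $\delta u=0$, which gives (9). By compactness, (9) persists when a small positive multiple of $I$ is added to $Y$. The converse is shown at the end of the proof of Theorem 8. ∎

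For fixed $(\gamma,\lambda)$, these conditions are LMIs in $(X^{-1},Y)$. Indeed, (8) is equivalent to $\Gamma X_{\rm i}^{-1}\Gamma^\top\prec X_{\rm o}^{-1}$ on $\ker B^\top$, and $Y\succ X$ is handled by a Schur complement. For an affine embedding on a polytope, it suffices to check the vertices.

### D. Primal controller realization for additive plants

Take $X,Y$ as in Lemma 6, and define
$$
U=-(B^\top X_{\rm o}B)^\dagger B^\top X_{\rm o},\qquad\Pi=I+BU.
$$
Then $\Pi$ is the $X_{\rm o}$-orthogonal projector with kernel $\operatorname{im}B$. Integrating (8) and (9) along segments gives
$$
|\Pi(G(\xi)-G(\xi'))|_{X_{\rm o}}\le|\xi-\xi'|_{X_{\rm i}},\tag{10}
$$
$$
|G(\xi)-G(\xi')|_{Y_{\rm o}}\le|\xi-\xi'|_{Y_{\rm i}}\quad\text{if }C\xi=C\xi'.\tag{11}
$$

Given an estimate $\hat\xi_k=\operatorname{col}(\hat x_k,\hat w_k)$ with $C\hat\xi_k=y_k$, we use the controller
$$
u_k=UG(\hat\xi_k),\qquad\operatorname{col}(x_{c,k+1},\hat z_k)=\Pi G(\hat\xi_k).\tag{12}
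$$
Here $x_{c,k}\in\mathbb R^{n_x}$, and $\hat z_k$ is needed only in the proofs. Subtracting (12) from the plant equation yields
$$
\operatorname{col}(x_{k+1}-x_{c,k+1},\,z_k-\hat z_k)=G(\xi_k)-G(\hat\xi_k).\tag{13}
$$

Our first estimate is a weighted projection onto the set consistent with the measurement, an idea also used in the observer of [5].

**Theorem 7 (Realization without scheduling).** Let an additive plant have a quadratic $(\gamma,\lambda)$-certificate. For any target, use (12) in deviation coordinates, with $x_{c,0}=0$ and
$$
\hat\xi_k=\arg\min\big\{|\xi-\operatorname{col}(x_{c,k},0)|_{Y_{\rm i}}:\ C\xi=y_k\big\}.\tag{14}
$$
This output-feedback controller achieves tracking gain $\sqrt{1+\tau}\,\gamma$.

*Proof.* Let $\iota_k$ be the minimum in (14). The true $\xi_k$ is feasible, so orthogonality gives
$$
|\xi_k-\hat\xi_k|_{Y_{\rm i}}^2+\iota_k^2=\lambda^2|x_k-x_{c,k}|_Y^2+\gamma^2|w_k|^2.
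$$
By (11) and (13),
$$
|x_{k+1}-x_{c,k+1}|_Y^2+|z_k-\hat z_k|^2+\iota_k^2\le\lambda^2|x_k-x_{c,k}|_Y^2+\gamma^2|w_k|^2.\tag{15}
$$
Summation gives $\|z-\hat z\|_2^2+\|\iota\|_2^2\le E$, where $E=\lambda^2|x_0|_Y^2+\gamma^2\|w\|_2^2$.

Put $a_k=|x_{c,k}|_X$. From (10) with $\xi'=0$, and from $X\preceq Y$,
$$
\big(a_{k+1}^2+|\hat z_k|^2\big)^{1/2}\le\lambda a_k+\iota_k.\tag{16}
$$
By Cauchy–Schwarz, $(\lambda a_k+\iota_k)^2\le a_k^2+\tau\iota_k^2$. Since $a_0=0$, summation gives
$$
\|\hat z\|_2\le\sqrt\tau\,\|\iota\|_2.\tag{17}
$$
Therefore
$$
\|z\|_2\le\|z-\hat z\|_2+\sqrt\tau\|\iota\|_2\le\sqrt{(1+\tau)E},
$$
which proves (3). By (15), both $|x_{k+1}-x_{c,k+1}|_Y$ and $\iota_k$ are at most $\lambda|x_k-x_{c,k}|_Y+\gamma|w_k|$. Together with (16), this is a cascade of stable linear recursions, which proves (4). ∎

The estimate (14) is linear in $(x_{c,k},y_k)$, so this controller needs only matrix products and evaluations of the plant model.

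The loss disappears under the condition
$$
\operatorname{im}\big(\partial G(\xi+e)-\partial G(\xi)\big)\subseteq\operatorname{im}B\quad\text{for all }\xi\text{ and all }e\in\ker C.\tag{18}
$$
It says that the unmeasured nonlinearity enters $(x^+,z)$ through the same directions as $u$. Here we use a worst-case estimate, in the spirit of $H_\infty$ certainty equivalence [11].

**Theorem 8 (Lossless realization).** Let an additive plant have a quadratic $(\gamma,\lambda)$-certificate.

(a) If (18) holds, then for every target an output-feedback controller of order $n_x$ achieves tracking gain $\gamma$.

(b) If $\partial G(\xi+e)=\partial G(\xi)$ for all $\xi$ and $e\in\ker C$, then a time-invariant output-feedback controller of order $n_x$, using no target, gives incremental exponential stability and incremental gain at most $\gamma$.

*Proof.* Let $\Gamma_0=\partial G(0)$ and $Z=Y-X$. For $e\in\ker C$, condition (18) implies that $\Pi(G(\xi+e)-G(\xi))$ has zero derivative in $\xi$. Evaluating it at $\xi=0$ gives
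$$
\Pi(G(\xi+e)-G(\xi))=\int_0^1\Pi\,\partial G(te)e\,dt=\Pi\Gamma_0e.\tag{19}
$$
This identity is unchanged in deviation coordinates.

Use (12), with $\hat\xi$ determined by $C\hat\xi=y$ and
$$
\langle\hat\xi,e\rangle_{X_{\rm i}}+\lambda^2\langle\hat x-x_c,e_x\rangle_Z=\langle\Pi G(\hat\xi),\Pi\Gamma_0e\rangle_{X_{\rm o}}\quad\text{for all }e\in\ker C,\tag{20}
$$
where $e_x$ is the state part of $e$. Write $\hat\xi=C^\dagger y+n$ with $n\in\ker C$. By (19), equation (20) is a linear system for $n$. Its matrix represents the quadratic form $|n|_{Y_{\rm i}}^2-|\Pi\Gamma_0n|_{X_{\rm o}}^2$, which is positive definite on $\ker C$ by (9) and $X\preceq Y$. Hence $\hat\xi$ is well defined.

Now set
$$
W=|x|_X^2+|x-x_c|_Z^2,\quad e=\xi-\hat\xi,\quad v=\Pi G(\hat\xi),\quad D=G(\xi)-G(\hat\xi).
$$
By (12) and (13), $\operatorname{col}(x^+,z)=v+D$, and $x^+-x_c^+$ is the state part of $D$. Expanding the squares gives
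$$
W^++|z|^2=|v|_{X_{\rm o}}^2+|D|_{Y_{\rm o}}^2+2\langle v,D\rangle_{X_{\rm o}},
$$
$$
\begin{aligned}
\lambda^2W+\gamma^2|w|^2={}&|\hat\xi|_{X_{\rm i}}^2+|e|_{Y_{\rm i}}^2+\lambda^2|\hat x-x_c|_Z^2\\
&+2\langle\hat\xi,e\rangle_{X_{\rm i}}+2\lambda^2\langle\hat x-x_c,e_x\rangle_Z.
\end{aligned}
$$
Since $v=\Pi v$ and $\Pi D=\Pi\Gamma_0e$, the cross terms agree by (20). Thus
$$
\begin{aligned}
&\lambda^2W+\gamma^2|w|^2-W^+-|z|^2\\
&\quad=\big(|\hat\xi|_{X_{\rm i}}^2-|v|_{X_{\rm o}}^2\big)+\big(|e|_{Y_{\rm i}}^2-|D|_{Y_{\rm o}}^2\big)+\lambda^2|\hat x-x_c|_Z^2.
\end{aligned}\tag{21}
$$
In deviation coordinates $G(0)=0$, so the right side is nonnegative by (10) and (11). With $x_{c,0}=0$, this proves (a).

In case (b), use the original coordinates. The argument for (19) now gives $D=\Gamma_0e$. Every relation used to derive (21) is linear in the signals, if $v$ is regarded as a signal. Hence (21) also holds for the differences of two closed-loop solutions. Its first bracket is then nonnegative by (10), and its second by (9). This proves (b).

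Finally, the construction uses only $Y\succ X\succ0$, (8) and (9). Apply it to $G(\xi)=\Gamma(\rho)\xi$ for each $\rho$. The resulting controller is linear and continuous in $\rho$, and $W$ is independent of $\rho$. The right side of (21) is positive unless $\hat\xi=e=0$ and $x_c=0$. This is a quadratic certificate, which completes the proof of Lemma 6. ∎

**Remark 9.** Suppose that $\psi$ depends only on $Hx$, and that $Hx$ is measured so that the realization of [1] can be evaluated. Appending $Hx$ to $y$ preserves the certificate and makes (b) applicable. Applied in deviation coordinates, the same proof gives incremental gain $\gamma$ with any prescribed target as a closed-loop solution.

### E. Primal controller realization for general plants

For general plants and storage functions, orthogonality is no longer available. We replace the projection by a discounted moving-horizon estimator. The estimator and its error recursion follow [12], [13]. The certificate supplies both the detectability inequality for this estimator and the feedback that is applied to its estimate.

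**Theorem 10 (General realization).** Let (1) have an affine embedding with a $(\gamma,\lambda)$-certificate. For every target, an output-feedback controller with an estimation window of $M=\lceil3\tau\rceil$ samples achieves tracking gain $7\tau\gamma$.

*Proof.* We use deviation coordinates and the norms
$$
|x|_V^2=V(x,0),\qquad|\xi|_{\rm i}^2=\lambda^2|x|_V^2+\gamma^2|w|^2.
$$

*Detectability.* For two values $p,p'$ of $(x,w,u)$, let
$$
\bar\rho(p,p')=\int_0^1\psi(p'+t(p-p'))\,dt\in\mathcal P.
$$
As $J$ is affine, the increment of $\operatorname{col}(F,g)$ equals $J(\bar\rho(p,p'))(p-p')$. If the two points have the same $u$ and $y$, then (7) with $\delta x_c=0$ shows that the increments satisfy
$$
|\Delta x^+|_V^2+|\Delta z|^2\le|\Delta\xi|_{\rm i}^2.\tag{22}
$$

*Controller.* The controller stores predictions $\check x_k$ and a state $x_{c,k}$, both initially zero. At time $k$, put $s=\max(0,k+1-M)$ and minimize
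$$
\lambda^{2(k+1-s)}|\tilde x_s-\check x_s|_V^2+\gamma^2\sum_{j=s}^k\lambda^{2(k-j)}|\tilde w_j|^2\tag{23}
$$
over all $(\tilde x_s,\tilde w_s,\dots,\tilde w_k)$ that reproduce $y_s,\dots,y_k$ under the inputs $u_s,\dots,u_{k-1}$. The feasible set is closed and contains the true data, and the cost is coercive. Hence a minimizer exists. Let $\hat\xi_k=\operatorname{col}(\tilde x_k,\tilde w_k)$ be its final state and disturbance.

Next, solve
$$
\operatorname{col}(x_{c,k+1},u_k)=K\big(\bar\rho((\hat\xi_k,u_k),0)\big)\operatorname{col}(x_{c,k},y_k).\tag{24}
$$
The right side is continuous and bounded as a function of $u_k$, so Brouwer's theorem gives a solution. Minimizers and solutions are selected by any fixed rule. Finally, set $\operatorname{col}(\check x_{k+1},\hat z_k)=F(\hat\xi_k,u_k)$.

*Estimation error.* Define $\vartheta_k=|\xi_k-\hat\xi_k|_{\rm i}$ and $\varepsilon_k=|x_k-\check x_k|_V$, with $\vartheta_k=0$ for $k<0$. By (22),
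$$
\varepsilon_{k+1}^2+|z_k-\hat z_k|^2\le\vartheta_k^2.\tag{25}
$$
Iterating (22) over the window gives
$$
\vartheta_k^2\le\lambda^{2(k+1-s)}|x_s-\tilde x_s|_V^2+\gamma^2\sum_{j=s}^k\lambda^{2(k-j)}|w_j-\tilde w_j|^2.
$$
By the triangle inequality and optimality, this is at most four times the cost (23) of the true data. If $s\ge1$, then $\varepsilon_s\le\vartheta_{k-M}$ by (25). Also, $\lambda^{2M}\le\exp(-3)<1/20$. Therefore
$$
\vartheta_k^2\le\tfrac15\vartheta_{k-M}^2+4\lambda^{2(k+1)}|x_0|_V^2+4\gamma^2\sum_{j=0}^k\lambda^{2(k-j)}|w_j|^2.\tag{26}
$$
Summing over a finite horizon and passing to the limit yields
$$
\|\vartheta\|_2^2\le5\tau E,\qquad E=\lambda^2|x_0|_V^2+\gamma^2\|w\|_2^2.
$$

*Performance.* Put $a_k^2=V(\check x_k,x_{c,k})$ and $\iota_k=|\hat\xi_k-\operatorname{col}(\check x_k,0)|_{\rm i}$. Since $g(\hat\xi_k)=y_k$, inequality (7) at the parameter value in (24) gives
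$$
a_{k+1}^2+|\hat z_k|^2\le\lambda^2V(\hat x_k,x_{c,k})+\gamma^2|\hat w_k|^2.
$$
The right side is a squared norm of $(\hat x_k,x_{c,k},\hat w_k)$. The triangle inequality thus gives (16), and hence (17). Moreover,
$$
\iota_k\le\vartheta_k+\big(\lambda^2\varepsilon_k^2+\gamma^2|w_k|^2\big)^{1/2}.
$$
By (25), the last term has squared $\ell_2$ norm at most $E+5\lambda^2\tau E\le5\tau E$. Consequently, $\|\iota\|_2\le2\sqrt{5\tau E}$ and
$$
\|z\|_2\le\|\vartheta\|_2+\sqrt\tau\|\iota\|_2\le3\sqrt5\,\tau\sqrt E\le7\tau\sqrt E.
$$
This proves (3). The recursions (26) and (16) are exponentially stable, and $|x_k|$ is bounded by a constant times $\varepsilon_k+a_k$. This proves (4). ∎

Unlike (12)–(14), this controller requires an on-line optimization that may be nonconvex, and it need not be continuous.

## IV. Examples

### A. The path-integral realization

We first justify Remark 3. Consider $x^+=w$, $z=\sin x+u$, $y=x$, with $\rho=\cos x$. Take the differential controller $\delta x_c^+=\delta y$, $\delta u=\rho\,\delta x_c$, and let $V=6\,\delta x^2+3\,\delta x_c^2$. Then
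$$
V^++\delta z^2\le5\,\delta x^2+2\,\delta x_c^2+6\,\delta w^2,
$$
so this is a quadratic certificate with $\gamma=3$ and $\lambda^2=0.9$.

For the zero target, [1, Thm. 10] gives $x_c^+=y$ and $u=\operatorname{sinc}(x)x_c$, where $\operatorname{sinc}x=\sin(x)/x$. Thus $z_2=\sin w_1+w_0\operatorname{sinc}w_1$. Changing $w_1$ from $0$ to $\pi$ changes $z_2$ by $-w_0$, which is arbitrarily large. This closed loop has no finite incremental gain.

### B. Optimality of the loss factors

**Theorem 11 (Lower bounds).** Let $\tau\ge12$, $\lambda^2=1-1/\tau$, and let $d\ge1$ be an integer. There are two plants of the form considered in [1], with $n_x=3d+1$ and affine embeddings on polytopes, such that:

1. Plant 1 has a quadratic $(3,\lambda)$-certificate, but every output-feedback controller satisfying (3) for the zero target has $\bar\gamma\ge\tau^{1/2-1/d}/2000$.
2. Plant 2 has a $(3,\lambda)$-certificate, but every such controller has $\bar\gamma\ge\tau^{1-1/d}/2000$.

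*Proof.* Both plants store a hidden vector $m$. The control input produces guesses $b$ of this vector, and a measured state $r$ accumulates the same penalty for every wrong guess.

*Construction.* Put
$$
\theta=\tau^{-1/2},\quad\alpha=1-2\theta^2,\quad\beta=1-3\theta^2,\quad N=\lfloor\tau/6\rfloor,\quad\eta=\tfrac14\tau^{-1/d}.
$$
Since $\tau\ge12$,
$$
\alpha^2\le1-3\theta^2,\quad\beta^2\le1-5\theta^2,\quad\alpha^N\ge\beta^N\ge\tfrac12,\quad N\ge\tau/12.\tag{27}
$$
Let $L=\theta$ for Plant 1 and $L=\alpha$ for Plant 2. Define $h=L\eta/2$, $q_0=0$ and $q_{j+1}=\beta q_j+h$. Choose the following $\mathcal C_1$ functions:

- An $L$-Lipschitz $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)=0$ and $\phi(a)=h$ for $|a|\ge\eta$.
- A bounded, 1-Lipschitz $S:\mathbb R^d\to\mathbb R^d$ equal to the identity on the closed unit ball, such as a smooth componentwise saturation.
- Weights $\omega_0,\omega_1,\omega_2:\mathbb R\to[0,1]$ with bounded derivatives and sum one. We require $\omega_2(0)=1$, $\omega_1(q_j)=1$ for $1\le j\le N$, and that $\omega_0$ has mean $\beta/\alpha$ on $[q_j,q_{j+1}]$ for $0\le j<N$.

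The weights exist because $0<\beta/\alpha<1$. Take $\omega_0$ to be a sum of bumps supported inside these intervals. Then split $1-\omega_0$ into $\omega_2$ and $\omega_1$ with a cutoff between $0$ and $q_1$.

Let $\kappa(r)=\beta r$ for Plant 1 and $\kappa(r)=\alpha\int_0^r\omega_0(t)\,dt$ for Plant 2. In both cases, $\kappa(q_j)=\beta q_j$ for $0\le j\le N$. With $p,b,m\in\mathbb R^d$ and $r\in\mathbb R$, the plants are
$$
\begin{aligned}
p^+&=w,&m^+&=\alpha\big(\omega_1(r)S(m)+\omega_2(r)S(p)\big),\\
b^+&=u,&r^+&=\kappa(r)+\phi(m-b),\\
z&=\theta r,&y&=\operatorname{col}(r,b).
\end{aligned}\tag{28}
$$

*Embedding.* We omit the symbol $\delta$ in this step and the next two. The nonlinear equations have the differential form
$$
m^+=A_1m+A_2p+A_3r,\qquad r^+=A_4r+A_5(m-b).
$$
Here $\|A_3\|\le\bar c$ for some finite $\bar c$, and $\|A_5\|\le L$. In addition:

- For Plant 1, $A_4=\beta$ and $\|A_1\|+\|A_2\|\le\alpha$.
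- For Plant 2, $|A_4|+\|A_1\|+\|A_2\|\le\alpha$.

These constraints define a compact convex set of parameters $\rho=(A_1,\dots,A_5)$. We verify strict inequalities on this set, so they persist on a slightly larger polytope.

*Certificate for Plant 1.* Choose $\epsilon\in(0,1]$ with $\epsilon\tau\bar c^2\le\theta^2$, and set
$$
|x|_X^2=|p|^2+\epsilon|m|^2+|m-b|^2+r^2,
$$
$$
|x|_Y^2=4|p|^2+4|m|^2+3|b|^2+2r^2.
$$
Then $Y\succ X\succ0$. Cauchy–Schwarz and (27) give
$$
|m^+|^2\le(1-2\theta^2)(|m|^2+|p|^2)+\tau\bar c^2r^2,
$$
$$
(r^+)^2\le(1-4\theta^2)(r^2+|m-b|^2).
$$
The choice $u=m^+$ therefore yields
$$
|x^+|_X^2+z^2\le(1-2\theta^2)|x|_X^2+|w|^2.
$$
If $y=0$ and $u=0$, then
$$
\begin{aligned}
|x^+|_Y^2+z^2&\le4|w|^2+4\alpha^2(|m|^2+|p|^2)+2\theta^2|m|^2\\
&\le(1-2\theta^2)|x|_Y^2+4|w|^2.
\end{aligned}
$$
As $\lambda^2=1-\theta^2$, conditions (8) and (9) hold with $\gamma=3$. Lemma 6 gives the certificate.

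*Certificate for Plant 2.* Use the static controller $u=A_1b+A_3r$. Then $e=m-b$ satisfies $e^+=A_1e+A_2p$. For $\epsilon\in(0,1]$, consider the norm
$$
\nu=\max\{|r|+|e|,\ 2|e|,\ 2|p|,\ \epsilon|m|\}.
$$
We have $2|e^+|\le\alpha\nu$, $2|p^+|=2|w|$ and $\epsilon|m^+|\le(\alpha+\epsilon\bar c)\nu$. Also,
$$
|r^+|+|e^+|\le\alpha|e|+\alpha\max\{|r|,|e|,|p|\}\le\alpha\nu.
$$
Hence
$$
(\nu^+)^2+z^2\le\big((\alpha+\epsilon\bar c)^2+\theta^2\big)\nu^2+4|w|^2.
$$
Since $\alpha^2+\theta^2<\lambda^2$, the function $V=\nu^2$ satisfies (7) with $\gamma=3$ for small $\epsilon$.

*Lower bound.* We return to (28) and use a resisting-oracle argument, as in complexity theory [14]. Fix a controller satisfying (3), and let $x_0=0$. The input $w=0$ must give $z=0$. In particular $r_2=\phi(-b_1)=0$, where $b_1=\mathcal K_0(0)$ does not depend on $w$.

Feed the controller the artificial measurements $\tilde y_k=\operatorname{col}(\tilde r_k,\tilde b_k)$, where
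$$
\tilde r_0=\tilde r_1=0,\quad\tilde r_{j+2}=q_j,\quad\tilde b_0=0,\quad\tilde b_{k+1}=\mathcal K_k(\tilde y_0,\dots,\tilde y_k).
$$
Let $\Omega$ be a maximal subset of the closed unit ball with pairwise distances at least $4\eta$. The balls of radius $4\eta$ around its points cover the unit ball. Comparing volumes shows that $\Omega$ has at least $(4\eta)^{-d}=\tau>N$ points.

For each $0\le j<N$, at most one $\mu\in\Omega$ satisfies $|\alpha^{j+1}\mu-\tilde b_{j+2}|<\eta$, because $\alpha^{j+1}\ge1/2$. Thus some $\mu\in\Omega$ satisfies
$$
\phi(\alpha^{j+1}\mu-\tilde b_{j+2})=h\quad\text{for all }0\le j<N.\tag{29}
$$

Apply $w_0=\mu$, $w_1=\alpha\mu$, and $w_k=0$ afterwards. Then $y_0=\tilde y_0$ and $y_1=\tilde y_1$. We claim that
$$
m_{j+2}=\alpha^{j+1}\mu,\qquad r_{j+2}=q_j,\qquad b_{j+2}=\tilde b_{j+2}\qquad(0\le j\le N).
$$
For $j=0$, this follows from $\omega_2(0)=1$ and $\phi(-b_1)=0$. Suppose that it holds up to some $j<N$. By (29), $r_{j+3}=\beta q_j+h=q_{j+1}$. The formula for $m_{j+3}$ follows from $p_2=\alpha\mu$ if $j=0$, and from $\omega_1(q_j)=1$ otherwise. Finally, $b_{j+3}=\tilde b_{j+3}$, since the controller has seen the same measurements. This proves the claim.

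By (27), $q_j\ge jh/2$ for $j\le N$. Therefore
$$
\|z\|_2^2\ge\frac{\theta^2h^2}{4}\sum_{j=1}^Nj^2\ge\frac{\theta^2h^2N^3}{12}\ge\Big(\frac{h\tau}{144}\Big)^2.
$$
As $\|w\|_2\le\sqrt2$ and $h=L\tau^{-1/d}/8$, we obtain
$$
\bar\gamma\ge\frac{L\,\tau^{1-1/d}}{1152\sqrt2}.
$$
Substituting $L=\tau^{-1/2}$ and $L=\alpha\ge5/6$ gives the two bounds. ∎

For $d=\lceil\log_2\tau\rceil$, the lower bounds are at least $\sqrt\tau/4000$ and $\tau/4000$, while $\gamma=3$. Hence Theorems 7 and 10 are optimal up to absolute constants. Taking $d=3$ shows that the loss is unbounded even for plants with ten states and quadratic certificates. No bound in terms of $\gamma$ and the plant order alone is possible.

## V. Conclusion

We have shown that globally valid differential LPV designs for DT nonlinear plants can be realized without measuring the scheduling variable. The worst-case loss in tracking gain is of order $\sqrt\tau$ for additive plants with constant quadratic storage. It is of order $\tau$ for affinely embedded plants whose storage is an arbitrary squared norm. In the first setting, matched nonlinearities cause no loss, and measured nonlinearities permit the full incremental guarantee without a target. Open questions include the exact growth exponent at a fixed plant order, and extensions to regional embeddings and rate-bounded scheduling.

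## References

[1] P. J. W. Koelewijn, R. Tóth and S. Weiland, "Incremental dissipativity based control of discrete-time nonlinear systems via the LPV framework," *Proc. IEEE CDC*, 2021. arXiv:2110.00290.

[2] P. J. W. Koelewijn, R. Tóth, H. Nijmeijer and S. Weiland, "Nonlinear tracking and rejection using linear parameter-varying control," arXiv:2104.09938, 2021.

[3] P. J. W. Koelewijn, S. Weiland and R. Tóth, "Convex equilibrium-free stability and performance analysis of discrete-time nonlinear systems," arXiv:2402.09870, 2024.

[4] S. de Hillerin, G. Scorletti and V. Fromion, "Reduced complexity controllers for LPV systems: Towards incremental synthesis," *Proc. IEEE CDC-ECC*, 2011.

[5] I. R. Manchester and J.-J. E. Slotine, "Output-feedback control of nonlinear systems using control contraction metrics and convex optimization," arXiv:1406.1256, 2014.

[6] M. Zakwan, V. Gupta, A. Karimi, E. C. Balta and G. Ferrari-Trecate, "Controller design for structured state-space models via contraction theory," arXiv:2604.07069, 2026.

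[7] J. Köhler, M. A. Müller and F. Allgöwer, "Robust output feedback model predictive control using online estimation bounds," arXiv:2105.03427, 2021.

[8] C. Chang, S. Shakeri and M. Mesbahi, "Joint observer-based output-feedback robust guidance and control funnel synthesis," arXiv:2609.22616, 2026.

[9] I. R. Manchester and J.-J. E. Slotine, "Robust control contraction metrics: A convex approach to nonlinear state-feedback $H_\infty$ control," *IEEE Control Systems Letters*, vol. 2, 2018.

[10] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust and Nonlinear Control*, vol. 4, 1994.

[11] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[12] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," arXiv:2105.02764, 2021.

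[13] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," arXiv:2202.12744, 2022.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
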